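# Adversarial Contextual Bandits with Large Action Spaces via Black-Box Offline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with i.i.d. contexts, $K$ actions, and adversarially changing losses. The losses are linear in a $d$-dimensional action embedding and depend on the context through a general function class. For a fixed loss function, this problem is known to reduce to offline regression with regret $\widetilde O(\sqrt{dT\,\mathrm{Est}})$, where $T$ is the number of rounds and $\mathrm{Est}/n$ is the error of the regression algorithm on $n$ samples. For adversarial losses, published efficient algorithms either restrict the function class or pay polynomially in $K$.

We give a reduction that achieves the same $\widetilde O(\sqrt{dT\,\mathrm{Est}})$ regret for adversarial losses, with only logarithmic dependence on $K$. It accepts any regression algorithm that is accurate on well-specified i.i.d. data. It needs no context simulator, and the adversary may react to the learner's policies. The bound is optimal up to logarithmic factors. Applications include unknown representations, smooth losses, and kernel losses, for which we improve the best published exponent of $T$ to the optimal one.

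## 1 Introduction

This paper studies contextual bandits with general function approximation and many actions. In the standard model for this setting, the expected loss of action $a$ in context $x$ is $\langle\phi(x,a),g(x)\rangle$. The embedding $\phi(x,a)\in\mathbb R^d$ is known, while $g$ is an unknown and possibly highly nonlinear function (Foster et al., 2020; Xu and Zeevi, 2020; Zhu et al., 2022). Standard basis embeddings recover ordinary $K$-armed contextual bandits, but the case of interest is $d\ll K$.

When $g$ is fixed and contexts are i.i.d., the problem reduces to *offline regression* (Simchi-Levi and Xu, 2022; Xu and Zeevi, 2020; Qin and Zhang, 2026). Any supervised learning method with a guarantee on i.i.d. data then gives a bandit algorithm, whose regret scales with $d$ in place of $K$.

Losses often change over time, and the adversarial model replaces $g$ by an arbitrary sequence $g_1,\dots,g_T$. Much less is known here. There are efficient algorithms tailored to linear losses (Neu and Olkhovskaya, 2020; Liu et al., 2023; van Erven et al., 2025) and kernel losses (Neu et al., 2024). For general policy classes, Banihashem and Hajiaghayi (2026) obtain $\sqrt T$ regret from an exact policy optimization oracle and a context simulator, in a model where polynomial dependence on $K$ is unavoidable. Liu et al. (2024) use least squares to handle adversarial losses with unknown features, in the more general setting of low-rank MDPs, and obtain $\mathrm{poly}(K)\,T^{4/5}$ regret.

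This leaves the question of whether the optimal reduction to offline regression survives adversarial losses. The difficulty is that the learner must keep changing its policy. Its data are then neither identically distributed nor well specified, and regression errors from different periods may all have the same sign. We show that the reduction survives, losing only logarithmic factors. Table 1 compares the results, and Appendix A discusses further related work.

**Table 1.** Efficient algorithms for i.i.d. contexts. Logarithmic factors, including $\log K$, are omitted. "Simulator" means free samples from the context distribution. $^\dagger$This result allows an adversary that sees the entire history.

| Losses | Algorithm | Model | Oracle | Simulator | Regret |
|---|---|---|---|---|---|
| Fixed | Simchi-Levi and Xu (2022) | General | Offline regression | No | $\sqrt{KT\,\mathrm{Est}}$ |
| Fixed | Qin and Zhang (2026) | General | Offline regression | No | $\sqrt{dT\,\mathrm{Est}}$ |
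| Adversarial | van Erven et al. (2025) | $g_t$ constant in $x$ | Linear optimization | No | $\sqrt{d^3T}$ |
| Adversarial | Neu et al. (2024)$^\dagger$ | Kernel, decay $i^{-c}$ | None | Yes | $KT^{\frac12+\frac1{2c}}$ |
| Adversarial | Liu et al. (2024) | Unknown features | Least squares | No | $\mathrm{poly}(K,\mathrm{Est})\,T^{4/5}$ |
| Adversarial | Banihashem and Hajiaghayi (2026) | Policy class $\Pi$ | Policy optimization | Yes | $\mathrm{poly}(K,\log\lvert\Pi\rvert)\sqrt T$ |
| Adversarial | **Algorithm 2** | General | Offline regression | No | $\sqrt{dT\,\mathrm{Est}}$ |
| Adversarial | **Algorithm 2** | Kernel, decay $i^{-c}$ | None | No | $dT^{\frac12+\frac1{2(c+1)}}$ |
| Either | **Lower bound** | General | | | $\sqrt{dT\,\mathrm{Est}}$ |

- **Online learning from inexact block sums (Algorithm 1).** We design a deterministic learner that receives only an estimate of the total loss of each dyadic time block. The errors may be adversarial. They are measured only under the exploration that all rounds of the block have in common. The regret depends on the sum of their squares, so it does not matter whether they cancel.

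- **$\widetilde O(\sqrt{dT\,\mathrm{Est}})$ regret from a black-box oracle (Algorithm 2).** We run Algorithm 1 at every context and obtain the block estimates by regression. Sample splitting, thinning and shuffling make the data acceptable to an oracle that is guaranteed only on i.i.d. inputs.

- **Rates for specific classes (Corollary 4.3).** We obtain $\sqrt T$ regret with an unknown context representation, and the stochastic rates for Hölder and kernel classes. All three bounds depend on the number of actions only through $d$ and $\log K$.

## 2 Preliminaries

There are $T\ge4$ rounds, $K\ge2$ actions, and an unknown distribution $\mathcal D$ on a context space $\mathcal X$. A policy maps each context to a distribution on $[K]$. Round $t$ proceeds as follows.

1. The learner chooses a policy $p_t$.
2. The adversary sees $p_1,\dots,p_t$ and chooses a loss distribution on $[-1,1]$ for each pair $(x,a)$. We denote its mean by $f_t(x,a)$.
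3. The learner observes a fresh context $x_t\sim\mathcal D$, plays $a_t\sim p_t(\cdot\mid x_t)$, and observes a fresh loss $y_t$ from the distribution chosen for $(x_t,a_t)$.

The adversary does not otherwise observe the contexts, actions or realized losses. This includes the oblivious adversary, who fixes all losses in advance. By conditioning on the adversary's private randomness, we may take it to be deterministic. We measure regret against all maps from contexts to actions:
$$
\mathrm{Reg}_T:=\sup_{\pi:\mathcal X\to[K]}\ \sum_{t=1}^T\mathbb E_{x\sim\mathcal D}\Big[\sum_a p_t(a\mid x)f_t(x,a)-f_t(x,\pi(x))\Big].
$$
By Azuma's inequality, the realized regret against any fixed $\pi$ is at most $\mathrm{Reg}_T+O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$. All functions are assumed measurable.

**Loss functions.** We make two assumptions on the losses.

**Assumption 2.1 (Action embedding).** There is a known map $\phi:\mathcal X\times[K]\to\mathbb R^d$ such that $f_t(x,a)=\langle\phi(x,a),g_t(x)\rangle$ for some $g_t:\mathcal X\to\mathbb R^d$.

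**Assumption 2.2 (Realizability).** The convex hull of $f_1,\dots,f_T$ lies in a fixed class $\mathcal F$ of functions $\mathcal X\times[K]\to[-1,1]$.

Assumption 2.1 always holds with $d=K$. For a constant sequence, Assumption 2.2 is ordinary realizability. For a convex class, it only says that each $f_t\in\mathcal F$. Convex hulls cannot be avoided, because an adversary can simulate any mixture of its functions by drawing them i.i.d.

**Regression oracle.** A *design* is a function $q(a\mid x)\ge0$ with $\sum_aq(a\mid x)\le1$. The remaining mass goes to a null action $\bot$, with $f(x,\bot):=0$. A *$(q,f)$-sample* is a triple $(x,a,y)$ with $x\sim\mathcal D$, $a\sim q(\cdot\mid x)$, and $y\in\{-1,1\}$ of conditional mean $f(x,a)$.

**Assumption 2.3 (Offline oracle).** For every design $q$, $f\in\mathcal F$, $n\le T$ and $\delta\in(0,1)$, the oracle, given $\delta$ and $n$ i.i.d. $(q,f)$-samples, returns $\hat f:\mathcal X\times[K]\to[-1,1]$ such that with probability at least $1-\delta$,
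$$
\mathbb E_{x\sim\mathcal D}\sum_aq(a\mid x)\big(\hat f(x,a)-f(x,a)\big)^2\le\frac{\mathrm{Est}_\delta}{n}.
$$

This is the oracle of Simchi-Levi and Xu (2022), with a null action added. Any distribution-free regression guarantee implies it (Lemma E.1). The output need not lie in $\mathcal F$ or be linear in $\phi$. On non-i.i.d. inputs, the oracle may return any $[-1,1]$-valued function. The learner knows $\mathrm{Est}_\delta$, which may grow with $T$, and has no other access to $\mathcal F$.

**Dyadic blocks.** Let $J\ge1$ be the smallest integer with $(J+1)2^J\ge T$, and set $m=J+1$. Then $m2^J\le4T$. For $0\le j\le J$, partition $[m2^J]$ into consecutive *blocks* of length $m2^j$, said to be at *level* $j$. The blocks form a binary tree whose leaves have $m$ rounds each. We write $N^+$ for the parent of a block $N$. When an internal block $I$ is under discussion, $j$ is its level and $L,R$ are its left and right children.

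**Other notation.** We write $\mathbf 1_a$ for a standard basis vector. We set $\|e\|_q^2=\sum_aq(a)e(a)^2$ for a nonnegative vector $q$, and $\|z\|_A^2=z^\top Az$ for a matrix $A$. Scalar operations on vectors are coordinatewise. The notation $\widetilde O$ hides factors polylogarithmic in $K$, $T$ and $1/\delta$.

## 3 Online Learning at a Single Context with Inexact Block Feedback

Fix a context. Let $\Phi\in\mathbb R^{K\times d}$ have the embeddings $\phi_a^\top$ as its rows. By passing to their span, we may assume that $\Phi$ has rank $d$. The loss vector in round $t$ is $\Phi\theta_t\in[-1,1]^K$, and the learner plays a distribution $p_t$. For a block $I$, define
$$
\theta_I=\sum_{t\in I}\theta_t,\qquad \ell_I=\Phi\theta_I,\qquad q_I=\min_{t\in I}p_t .
$$
The only feedback is a vector $\hat\ell_I\in\mathbb R^K$ delivered at the end of each block. Its error is $e_I=\hat\ell_I-\ell_I$. In Section 4, regression will make $\|e_I\|_{q_I}^2$ of order $|I|\cdot\mathrm{Est}$ on average over contexts, up to logarithms.

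**Regularizer.** Let $B=\log(KT)$, and let $\Omega$ be the set of distributions on $[K]$ with all coordinates at least $1/(KT)$. Define
$$
\Sigma(w)=\sum_aw(a)\phi_a\phi_a^\top,\qquad h(s)=s+\frac{s\log(1/s)}B,\qquad \Psi(p)=-2B\log\det\Sigma(h(p)).
$$
Let $D(u,p)=\Psi(u)-\Psi(p)-\langle\nabla\Psi(p),u-p\rangle$ be the Bregman divergence.

The usual log-determinant barrier controls only $\Sigma(p)$. It lets the learner move freely between distributions with the same second moment, which can make $q_I$ nearly zero. The concavity of $h$ penalizes these moves. Lemma B.1 shows that
$$
D(u,p)\ \ge\ H(u,p):=\sum_a\|\phi_a\|^2_{\Sigma(p)^{-1}}\Big(\sqrt{u(a)}-\sqrt{p(a)}\Big)^2 .
$$

---

**Algorithm 1** Multi-Scale Mirror Descent with Inexact Block Feedback

**Input:** $\Phi$ and $\lambda>0$. Set $\Lambda=1000J^3\lambda$ and $\mu_j=(2J-2j+1)\lambda$.

Call $\mathsf{Run}(\text{root},p_1)$ with $p_1\in\arg\min_{p\in\Omega}\Psi(p)$. Break all ties by a fixed rule.

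**Procedure** $\mathsf{Run}(I,p_I)$:

1. If $I$ is a leaf, play $p_t=p_I$ for all $t\in I$. Otherwise:
   - Call $\mathsf{Run}(L,p_L)$ with $p_L=p_I$.
   - Call $\mathsf{Run}(R,p_R)$ with
   $$p_R\in\arg\min_{v\in\Omega}\ \langle v,\Phi\tilde\theta_L-\mu_jb_L\rangle+j\Lambda\,D(v,p_L).\tag{1}$$
2. Receive $\hat\ell_I$ and set $M_I=\Sigma(p_I)^{-1}\Phi^\top\mathrm{diag}(q_I)$.
3. If $I$ is a leaf, set $\tilde\theta_I=M_I\hat\ell_I$ and $b_I=0$. Otherwise set
$$\tilde\theta_I=\tilde\theta_L+\tilde\theta_R+M_I(\hat\ell_I-\hat\ell_L-\hat\ell_R),\qquad b_I=b_L+b_R+\beta_L+\beta_R,\tag{2}$$
where $\beta_N(a)=\big\|\mathrm{diag}(q_N)^{-1/2}(M_N-M_I)^\top\phi_a\big\|_2^2$ for $N\in\{L,R\}$.

---

**Multi-scale updates.** Suppose we used a single block length $n$. The usual analysis would pay $\sqrt{nT}$ for updating slowly and $T/\sqrt n$ for accumulated error, which gives $T^{3/4}$. Algorithm 1 uses all lengths. When $L$ ends, it returns to the distribution from the start of $L$ and takes one step with an estimate for all of $L$. The regularization weight grows by $\Lambda$ per level. This leaves a negative Bregman term at every block other than the root, and these terms absorb the errors.

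**Loss estimator and bonus.** At a leaf, (2) starts from the familiar inverse-covariance estimator. At an internal block, it replaces the children's estimates by the longer-range estimate $\hat\ell_I$, to the extent that $q_I$ supports this. If the distribution is constant on $I$, all finer errors cancel and $\tilde\theta_I=M_I\hat\ell_I$. Otherwise part of the finer errors remains. The bonus $b_I(a)$ measures how much this part can affect action $a$. We show that the cost of the bonus is controlled by the learner's movement, so the same negative terms pay for it.

**Theorem 3.1.** For all $\theta_1,\dots,\theta_T$ with $\|\Phi\theta_t\|_\infty\le1$ and all feedback vectors $\hat\ell_I$, Algorithm 1 satisfies
$$
\max_{a}\sum_{t=1}^T\langle p_t-\mathbf 1_a,\Phi\theta_t\rangle\le2000\,m^4\lambda\,dB\log(2T)+\frac m{2\lambda}\sum_{I\subseteq[T]}\|e_I\|_{q_I}^2+\frac{4mT}\lambda+4 ,
$$
where the sum is over blocks.

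Appendix B contains the proof. The algorithm does not need to know the size of the errors. This matters because a regression oracle may be very inaccurate at individual contexts.

## 4 Oracle-Efficient Algorithm for Adversarial Contextual Bandits

### 4.1 Reduction to Offline Regression

Following Neu and Olkhovskaya (2020), we place a copy of the online learner at every context and evaluate a copy only when it is needed. For a confidence level $\delta$, set
$$
\delta'=\frac{\delta^2}{4T^3},\qquad \mathsf E=\mathrm{Est}_{\delta'}+4\log\frac{3KT}\delta,\qquad\lambda=\sqrt{\frac{T\,\mathsf E}{1000\,m\,dB\log(2T)}} .
$$

---

**Algorithm 2** Adversarial Contextual Bandits via Offline Regression

Define $p_t(\cdot\mid x)$ and $q_I(\cdot\mid x)$ by running Algorithm 1 with embeddings $\phi(x,\cdot)$ and feedback $\hat\ell_N=|N|\,\hat f_N(x,\cdot)$.

For $t=1,\dots,T$:

1. If a leaf starts at $t$, assign its $m$ rounds to the levels $0,\dots,J$ by a fresh uniformly random bijection.
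2. Observe $x_t$, play $a_t\sim p_t(\cdot\mid x_t)$, and observe $y_t$.
3. For each block $I$ that ends at $t$, let $\mathcal T_I$ be the rounds of $I$ assigned to the level of $I$.
   - For each $s\in\mathcal T_I$, keep $(x_s,a_s,y_s)$ with probability $q_I(a_s\mid x_s)/p_s(a_s\mid x_s)$. Otherwise replace it by $(x_s,\bot,0)$.
   - Round each label randomly to $\pm1$, preserving its mean.
   - Shuffle the samples uniformly and call the oracle with confidence $\delta'$ to obtain $\hat f_I$.

---

**Thinning.** If all rounds of a block use the same design, the regression target is the average of their loss functions, which is realizable. Liu et al. (2024) use this fact by freezing the policy for an epoch. Our policy changes within a block, so we create a common design afterwards by thinning to $q_I$.

**Sample splitting.** The design $q_I$ is known only at the end of $I$, and it depends on data collected during $I$. However, the sets $\mathcal T_I$ are disjoint, and the data in $\mathcal T_I$ are not used before $I$ ends. Hence $q_I$ does not depend on the data that it thins.

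**Rounding and shuffling.** Each $f_s$ labels exactly one sample, so the shuffled data are still not i.i.d. With binary labels, they are close enough to transfer any high-probability guarantee (Lemma C.1).

**Theorem 4.1.** Under Assumptions 2.1–2.3, with probability at least $1-\delta$, Algorithm 2 satisfies
$$
\mathrm{Reg}_T=O\Big(\log^4T\cdot\sqrt{dT\,\mathsf E\log(KT)}\Big).
$$
It makes at most $T$ oracle calls, and their inputs contain at most $T$ samples in total.

The proof is given in Appendix C.

**Computation.** Outside the oracle, Algorithm 2 runs Algorithm 1 at most twice per observed context. It therefore evaluates predictors $O(KT^2)$ times and solves $O(T^2)$ convex programs over $\Omega$. Since $|\phi_a^\top\Sigma(p)^{-1}\phi_{a'}|\le KT$ on $\Omega$, the first two derivatives of $\Psi$ are polynomially bounded. The proof uses the minimizers only through their first-order optimality conditions, so inverse-polynomial accuracy from a deterministic solver suffices. The total cost is $\mathrm{poly}(K,d,T)$ arithmetic operations.

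The bound cannot be improved as a function of $d$, $T$ and $\mathrm{Est}$, apart from logarithmic factors. This follows from the construction of Agarwal et al. (2012), which we include in Appendix D.

**Theorem 4.2.** Let $d\ge2$ and $1\le M\le T/d$ be integers. There is a class $\mathcal F$ with $K=d$ and an oracle with $\mathrm{Est}_\delta=O(M\log d+\log(1/\delta))$ such that every learner has $\mathbb E[\mathrm{Reg}_T]\ge\sqrt{dMT}/12$ on some constant sequence from $\mathcal F$.

### 4.2 Guarantees for Specific Function Classes

Standard regression bounds now give adversarial regret bounds. The following corollaries are proved in Appendix E.

**Corollary 4.3.** Suppose Assumption 2.1 holds with $\|\phi(x,a)\|_2\le1$. Algorithm 2 has the following guarantees with probability $1-\delta$.

1. **Unknown representation.** Let $g_t(x)=W_t\psi^\star(x)$, where $\|W_t\|_{\rm op}\le1$ and $\psi^\star$ is an unknown member of a finite class $\Upsilon$ of maps into the unit ball of $\mathbb R^r$. With a least-squares oracle,
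$$\mathrm{Reg}_T=\widetilde O\big(\sqrt{dT(dr+\log|\Upsilon|)}\big).$$
2. **Smooth losses.** Let $\mathcal X=[0,1]^k$, and let every coordinate of $g_t$ lie in the unit Hölder ball of order $s>0$. With least squares over a cover,
$$\mathrm{Reg}_T=\widetilde O\big(d\,T^{(s+k)/(2s+k)}\big).$$
3. **Kernel losses.** Let every coordinate of $g_t$ lie in the unit ball of a reproducing kernel Hilbert space. Suppose its covariance operator under $\mathcal D$ has eigenvalues $\sigma_i=O(i^{-c})$ with $c>1$. In polynomial time,
$$\mathrm{Reg}_T=\widetilde O\big(d\,T^{\frac12+\frac1{2(c+1)}}\big).$$
With noisy losses, this exponent is optimal over kernels with this decay.

The hidden constants may depend on $s$, $k$ and the decay condition.

The kernel model of Neu et al. (2024) is part 3 with $d=K$. They obtain the exponent $\frac12+\frac1{2c}$ using a simulator, against an adversary that may see the entire history. For our adversary, part 3 lowers the exponent, removes the simulator, and allows $K\gg d$.

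The embedding may also be approximate.

**Corollary 4.4.** Replace Assumption 2.1 by the conditions $|\langle\phi(x,a),g_t(x)\rangle|\le1$ and $|f_t(x,a)-\langle\phi(x,a),g_t(x)\rangle|\le\varepsilon$, for a known $\varepsilon$. Then Theorem 4.1 holds with $\mathsf E$ replaced by $\mathsf E+\varepsilon^2T$, both in $\lambda$ and in the bound.

## 5 Conclusion

With i.i.d. contexts, offline regression gives the same guarantee for adversarial losses as for a fixed loss, up to logarithmic factors. This holds for large action sets and for any regression algorithm that can learn averages of the losses. Two limitations remain. Our sample splitting requires that the adversary not see individual observations, and the running time is polynomial in $K$ although the regret is logarithmic in $K$. We do not know whether either can be removed.

## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J., and Schapire, R. (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
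- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Banihashem, K. and Hajiaghayi, M. (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. (2024). From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
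- Kapralov, M. and Panigrahy, R. (2011). Prediction strategies without loss. *NeurIPS*.
- Lee, C.-W., Luo, H., Wei, C.-Y., and Zhang, M. (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
- Liu, H., Mhammedi, Z., Wei, C.-Y., and Zimmert, J. (2024). Beating adversarial low-rank MDPs with unknown transition and bandit feedback. *NeurIPS*.
- Liu, H., Wei, C.-Y., and Zimmert, J. (2023). Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*.
- Neu, G. and Olkhovskaya, J. (2020). Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*.
- Neu, G., Olkhovskaya, J., and Vakili, S. (2024). Adversarial contextual bandits go kernelized. *ALT*.
- Peng, B. and Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- Qin, H. and Zhang, C. (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
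- Rakhlin, A. and Sridharan, K. (2016). BISTRO: An efficient relaxation-based method for contextual bandits. *ICML*.
- Schneider, J. and Zimmert, J. (2023). Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Syrgkanis, V., Luo, H., Krishnamurthy, A., and Schapire, R. (2016). Improved regret bounds for oracle-based adversarial contextual bandits. *NeurIPS*.
- Vaidya, P. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*.
- van Erven, T., Mayo, J., Olkhovskaya, J., and Wei, C.-Y. (2025). An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*.
- Xu, Y. and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.
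- Zhu, Y., Foster, D., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.
- Zimmert, J. and Lattimore, T. (2022). Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.

## Appendix A: Related Work

**Contextual bandits with a fixed loss function.** Foster and Rakhlin (2020) reduce contextual bandits to online regression. Foster et al. (2020) and Zhu et al. (2022) extend this to action embeddings. These reductions allow adversarial contexts, but require one function to describe the losses of all rounds, at least approximately. With i.i.d. contexts, offline regression suffices (Simchi-Levi and Xu, 2022; Xu and Zeevi, 2020; Qin and Zhang, 2026). The first and last of these papers need only logarithmically many oracle calls, far fewer than we use.

**Contextual bandits with adversarial losses.** EXP4 (Auer et al., 2002) handles arbitrary losses by enumerating a policy class. With a policy optimization oracle and a simulator, the regret was improved from $T^{3/4}$ (Rakhlin and Sridharan, 2016) to $T^{2/3}$ (Syrgkanis et al., 2016) and then to $\sqrt T$ (Banihashem and Hajiaghayi, 2026). Those results need no realizability, so ours does not subsume them. For linear losses, Liu et al. (2023) remove the simulator, and van Erven et al. (2025) also avoid enumerating actions.

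**Techniques.** Several ingredients have precedents.

- Log-determinant regularization and bonuses that offset estimation error appear in Foster et al. (2020), Lee et al. (2020), Zimmert and Lattimore (2022), and Liu et al. (2023). Curvature weighted by leverage scores also underlies the volumetric barrier of Vaidya (1996).
- Hierarchies of learners at different time scales appear in Kapralov and Panigrahy (2011), Dagan et al. (2024), and Peng and Rubinstein (2024). The telescoping in (2) resembles multilevel Monte Carlo (Giles, 2008).
- Schneider and Zimmert (2023) discard observations to enforce a prescribed observation probability. Liu et al. (2024) regress onto the average loss of an epoch.
- Lemma C.1 uses the permanent argument of Han and Niles-Weed (2024).

## Appendix B: Proof of Theorem 3.1 (Single Context)

Set $\theta_t=0$ for $t>T$, and set $\hat\ell_I=\ell_I$ for blocks $I\not\subseteq[T]$. This changes neither $p_1,\dots,p_T$ nor either side of the claimed inequality. We may therefore analyze the complete tree.

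### B.1 Properties of the Regularizer

For $p\in\Omega$, let $S_p=\mathrm{diag}(\sqrt p)\,\Phi$ and $P_p=S_p\Sigma(p)^{-1}S_p^\top$. Since $S_p^\top S_p=\Sigma(p)$, the matrix $P_p$ is an orthogonal projection of rank $d$.

**Lemma B.1.** For all $u,p\in\Omega$:

- (a) $D(u,p)\ge H(u,p)$. In particular, $\Psi$ is convex on $\Omega$.
- (b) $\|\Phi^\top(u-p)\|^2_{\Sigma(p)^{-1}}\le4H(u,p)$.
- (c) $\|S_u\Sigma(p)^{-1}S_p^\top-P_p\|_F^2=H(u,p)$.
- (d) $\|P_u-P_p\|_F^2\le2H(u,p)$.

**Proof.** (a) On $[1/(KT),1]$ we have $s\le h(s)\le2s$. Hence $c_a:=\|\phi_a\|^2_{\Sigma(h(p))^{-1}}\ge\frac12\|\phi_a\|^2_{\Sigma(p)^{-1}}$. Concavity of $\log\det$ gives
$$\Psi(u)-\Psi(p)\ge-2B\sum_ac_a\big(h(u(a))-h(p(a))\big).$$
Also $\partial_a\Psi(p)=-2Bc_ah'(p(a))$. Substituting the definition of $h$,
$$
D(u,p)\ge2\sum_ac_a\Big(u(a)\log\frac{u(a)}{p(a)}-u(a)+p(a)\Big).
$$
For positive $s,s'$, we have $s\log(s/s')=-2s\log\sqrt{s'/s}\ge2s-2\sqrt{ss'}$. So each bracket is at least $(\sqrt{u(a)}-\sqrt{p(a)})^2$.

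(b) The norm is at most $\sum_a|u(a)-p(a)|\,\|\phi_a\|_{\Sigma(p)^{-1}}$. Apply Cauchy–Schwarz and $\sum_a(\sqrt{u(a)}+\sqrt{p(a)})^2\le4$.

(c) The matrix equals $(S_u-S_p)\Sigma(p)^{-1}S_p^\top$. Its squared norm is $\mathrm{tr}\big((S_u-S_p)\Sigma(p)^{-1}(S_u-S_p)^\top\big)=H(u,p)$.

(d) Both projections have rank $d$, so
$$\|P_u-P_p\|_F^2=2d-2\,\mathrm{tr}(P_uP_p)=2\|(\mathrm{Id}-P_u)P_p\|_F^2 .$$
Since $(\mathrm{Id}-P_u)S_u=0$, we have $(\mathrm{Id}-P_u)P_p=(\mathrm{Id}-P_u)(P_p-S_u\Sigma(p)^{-1}S_p^\top)$. Now use (c). ∎

### B.2 Bounding the Bias Term

**Lemma B.2.** For every internal block $I$ and every $u\in\Omega$,
$$
\langle p_R-u,\Phi(\theta_L-\tilde\theta_L)\rangle\le4\lambda\big(H(p_R,p_L)+H(u,p_L)\big)+\lambda\langle p_R+u,b_L\rangle+\frac1{2\lambda}\sum_{N\subseteq L}\|e_N\|^2_{q_N}.
$$

**Proof.** At a leaf $N$ we have $q_N=p_N$, so $M_N\ell_N=\theta_N$. At an internal block, the true loss vector is the sum of those of its children. Induction on (2) therefore gives
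$$
\tilde\theta_L-\theta_L=M_Le_L+\sum_{N\subsetneq L}(M_N-M_{N^+})e_N,\qquad b_L=\sum_{N\subsetneq L}\beta_N.\tag{3}
$$
Let $z=\Phi^\top(p_R-u)$. For any $W\in\mathbb R^{d\times K}$,
$$
|z^\top We_N|\le\frac\lambda2\big\|\mathrm{diag}(q_N)^{-1/2}W^\top z\big\|_2^2+\frac1{2\lambda}\|e_N\|^2_{q_N}.
$$
Apply this to each error term in (3). For the first, $q_L\le p_L$ and Lemma B.1(b) give
$$
\big\|\mathrm{diag}(q_L)^{-1/2}M_L^\top z\big\|_2^2=\big\|\Sigma(p_L)^{-1}z\big\|^2_{\Sigma(q_L)}\le\|z\|^2_{\Sigma(p_L)^{-1}}\le8H(p_R,p_L)+8H(u,p_L).
$$
For the others, the inequality $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$ and Jensen's inequality give
$$
\big\|\mathrm{diag}(q_N)^{-1/2}(M_N-M_{N^+})^\top z\big\|_2^2\le2\langle p_R+u,\beta_N\rangle .
$$
Summing proves the claim. ∎

### B.3 Bounding the Bonus Term

Define the total movement in a block by $V_I=0$ at leaves and
$$V_I=V_L+V_R+H(p_R,p_L)$$
at internal blocks. For $s,s'>0$, let
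$$
\varrho(s,s')=1-e^{-|\log s-\log s'|/2}=\frac{|\sqrt s-\sqrt{s'}|}{\sqrt{\max(s,s')}}.
$$
This is a metric bounded by $1$. Define the oscillation of action $a$ in $I$ as
$$\omega_I(a)=\max_{t\in I}\varrho(p_t(a),p_I(a)).$$
We measure it in the seminorm given by
$$
|w|_p^2:=\|P_p\,\mathrm{diag}(w)\|_F^2=\sum_ap(a)\|\phi_a\|^2_{\Sigma(p)^{-1}}\,w(a)^2 .
$$
Different actions may attain their maximum oscillation at different times. The next lemma controls all of them together.

**Lemma B.3.** Every block $I$ at level $j$ satisfies $|\omega_I|^2_{p_I}\le6jV_I$.

**Proof.** We use induction on $j$. At a leaf, $\omega_I=0$. At an internal block, $p_I=p_L$, and the triangle inequality gives
$$\omega_I\le\max\{\omega_L,\ \omega_R+\varrho(p_R,p_L)\}.$$
Write $H_0=H(p_R,p_L)$. The second formula for $\varrho$ gives $|\varrho(p_R,p_L)|_{p_L}\le\sqrt{H_0}$. Since $0\le\omega_R\le1$, Lemma B.1(d) gives $|\omega_R|_{p_L}\le|\omega_R|_{p_R}+\sqrt{2H_0}$. Using $(1+\sqrt2)^2\le6$ and the induction hypothesis,
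$$
\begin{aligned}
|\omega_I|^2_{p_I}&\le6(j-1)V_L+6\Big(\sqrt{(j-1)V_R}+\sqrt{H_0}\Big)^2\\
&\le6(j-1)V_L+6j(V_R+H_0)\le6jV_I .
\end{aligned}
$$
The second inequality is Cauchy–Schwarz. ∎

**Lemma B.4.** For every internal block $I$ and every $u\in\Omega$,
$$
\langle u,\beta_L+\beta_R\rangle\le12H(u,p_I)+4H(u,p_R)+448JV_I .
$$

**Proof.** Fix $N\in\{L,R\}$. Define
$$
w=\sqrt{q_N/p_N},\qquad w'=\sqrt{q_I/p_I}\,\sqrt{q_I/q_N}.
$$
Both vectors lie in $[0,1]^K$. Each of $q_N(a)$, $p_N(a)$ and $q_I(a)$ equals $p_t(a)$ for some $t\in I$. Hence
$$1-w=\varrho(q_N,p_N)\le2\omega_I,\qquad 1-w'\le\varrho(q_I,p_I)+\varrho(q_I,q_N)\le3\omega_I.$$
It follows that $|w(a)-w'(a)|\le3\omega_I(a)$ for all $a$.

Let $W=\mathrm{diag}(w)$ and $W'=\mathrm{diag}(w')$. Let $X_N=S_u\Sigma(p_N)^{-1}S_{p_N}^\top$, and define $X_I$ in the same way. Then $\langle u,\beta_N\rangle$ is the squared Frobenius norm of
$$
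\begin{aligned}
S_u(M_N-M_I)\,\mathrm{diag}(q_N)^{-1/2}&=X_NW-X_IW'\\
&=(X_N-P_{p_N})W-(X_I-P_{p_I})W'+(P_{p_N}-P_{p_I})W+P_{p_I}(W-W').
\end{aligned}
$$
By Lemmas B.1(c), B.1(d) and B.3, the four terms have squared norms at most $H(u,p_N)$, $H(u,p_I)$, $2V_I$ and $54JV_I$, respectively. Therefore
$$\langle u,\beta_N\rangle\le4H(u,p_N)+4H(u,p_I)+224JV_I .$$
Add the bounds for the two children and use $p_L=p_I$. ∎

### B.4 Putting It All Together

Fix $u\in\Omega$. Assign a comparator to each block by
$$u_{\rm root}=u,\qquad u_L=p_R,\qquad u_R=u_I.$$
Let $D_N=D(u_N,p_N)$, and let $\mathsf D=\sum_ND_N$, summed over all blocks. At an internal block,
$$
D(u_I,p_L)=D_I,\qquad D(p_R,p_L)=D_L,\qquad D(u_I,p_R)=D_R.\tag{4}
$$
The regret on $I$ against $u_I$ equals the regret on $L$ against $u_L$, plus the regret on $R$ against $u_R$, plus $\langle p_R-u_I,\Phi\theta_L\rangle$. Unrolling this identity, with $I$ ranging over internal blocks, gives
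$$
\begin{aligned}
\sum_t\langle p_t-u,\Phi\theta_t\rangle={}&\underbrace{\sum_{N\text{ leaf}}\langle p_N-u_N,\Phi\theta_N\rangle}_{\textbf{Leaf}}+\underbrace{\sum_I\langle p_R-u_I,\Phi\tilde\theta_L-\mu_jb_L\rangle}_{\textbf{OMD}}\\
&+\underbrace{\sum_I\langle p_R-u_I,\Phi(\theta_L-\tilde\theta_L)\rangle}_{\textbf{Bias}}+\underbrace{\sum_I\mu_j\langle p_R-u_I,b_L\rangle}_{\textbf{Bonus}}.
\end{aligned}
$$

**The leaf term.** At a leaf, $\|\theta_N\|_{\Sigma(p_N)}=\|\ell_N\|_{p_N}\le m$. By Lemma B.1(a,b), its contribution is at most $2m\sqrt{D_N}\le\lambda D_N+m^2/\lambda$. There are $2^J\le4T/m$ leaves, so
$$\textbf{Leaf}\le\lambda\mathsf D+4mT/\lambda .$$

**The mirror descent term.** First-order optimality in (1), the three-point identity for Bregman divergences, and (4) give
$$
\textbf{OMD}\le\sum_Ij\Lambda(D_I-D_L-D_R)=m\Lambda D_{\rm root}-\Lambda\mathsf D .
$$
The equality holds because the root has coefficient $J\Lambda$ and every other block has net coefficient $-\Lambda$.

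**The bias and bonus terms.** Every block is contained in at most $J$ left children. By Lemmas B.2 and B.1(a),
$$
\textbf{Bias}+\textbf{Bonus}\le8\lambda\mathsf D+\frac J{2\lambda}\sum_N\|e_N\|^2_{q_N}+\sum_I\Big((\mu_j+\lambda)\langle u_L,b_L\rangle-(\mu_j-\lambda)\langle u_I,b_L\rangle\Big).\tag{5}
$$
Let $\nu_j=2(J-j)\lambda$, so that $\mu_j+\lambda=\nu_{j-1}$ and $\mu_j-\lambda=\nu_j$. For a block $N$ at level $i$, set $Y_N=\nu_i\langle u_N,b_N\rangle$. Substitute $b_L=b_I-b_R-\beta_L-\beta_R$ in the negative term, and use $u_R=u_I$ and $\nu_j\le\nu_{j-1}$. This gives
$$
\nu_{j-1}\langle u_L,b_L\rangle-\nu_j\langle u_I,b_L\rangle\le Y_L+Y_R-Y_I+2J\lambda\langle u_I,\beta_L+\beta_R\rangle .
$$
The $Y$ terms telescope to zero, because $b_N=0$ at leaves and $\nu_J=0$.

Summing level by level gives $\sum_IV_I\le JV_{\rm root}$. By (4) and Lemma B.1(a), $V_{\rm root}\le\mathsf D$. Lemma B.4 therefore gives
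$$\sum_I\langle u_I,\beta_L+\beta_R\rangle\le(16+448J^2)\mathsf D\le464J^2\mathsf D.$$
So the last sum in (5) is at most $928J^3\lambda\mathsf D$.

**Conclusion.** The total coefficient of $\mathsf D$ is $(9+928J^3)\lambda-\Lambda\le0$. Hence
$$
\sum_t\langle p_t-u,\Phi\theta_t\rangle\le m\Lambda D(u,p_1)+\frac J{2\lambda}\sum_N\|e_N\|^2_{q_N}+\frac{4mT}\lambda .
$$
For an action $a$, choose $u=(1-\frac2T)\mathbf 1_a+\frac1Tp_1+\frac1T\mathrm{Unif}([K])\in\Omega$. Its total loss exceeds that of $a$ by at most $4$. Moreover, $h(u)\ge u\ge p_1/T\ge h(p_1)/(2T)$. Since $p_1$ minimizes $\Psi$ on $\Omega$,
$$D(u,p_1)\le\Psi(u)-\Psi(p_1)\le2Bd\log(2T).$$
Substituting $\Lambda=1000J^3\lambda$ proves the theorem. ∎

## Appendix C: Proof of Theorem 4.1 (Reduction to Offline Regression)

### C.1 From Shuffled Samples to I.I.D. Samples

**Lemma C.1.** Let $Q_1,\dots,Q_n$ be distributions of a pair $(w,y)$, with $y\in\{-1,1\}$ and a common marginal for $w$. Let $\bar Q$ be their average. Let $\mathbb P$ be the law obtained by drawing one sample independently from each $Q_i$ and shuffling uniformly. Then every event $A$ satisfies
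$$\mathbb P(A)\le\sqrt{(n+1)\,\bar Q^{\otimes n}(A)} .$$
The same holds for events that also involve independent randomness.

**Proof.** We follow Han and Niles-Weed (2024). Let $r_i=dQ_i/d\bar Q$ and $G_{ik}=\mathbb E_{\bar Q}[r_ir_k]$. The density of $\mathbb P$ with respect to $\bar Q^{\otimes n}$ is $\frac1{n!}\sum_\tau\prod_ir_{\tau(i)}(w_i,y_i)$, where $\tau$ ranges over permutations. Its second moment is $\mathrm{per}(G)/n!$, where $\mathrm{per}$ is the permanent. By Cauchy–Schwarz, it suffices to show that $\mathrm{per}(G)\le(n+1)!$.

The matrix $G/n$ is positive semidefinite and its rows sum to one. So it has an eigenvalue $\gamma_1=1$. Since $Q_i(y\mid w)^2\le Q_i(y\mid w)$, we also have, with $0/0=0$,
$$
\mathrm{tr}(G/n)=\mathbb E_w\sum_{y=\pm1}\frac{\frac1n\sum_iQ_i(y\mid w)^2}{\bar Q(y\mid w)}\le2 .
$$
Thus the other eigenvalues $\gamma_2,\dots,\gamma_n\ge0$ sum to at most one.

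Let $\zeta$ be a circularly symmetric complex Gaussian vector with covariance $G$. Wick's formula states that $\mathrm{per}(G)=\mathbb E\prod_i|\zeta_i|^2$. Also, $\|\zeta\|_2^2/n$ has the law of $\sum_k\gamma_kX_k$ for independent standard exponential variables $X_k$. By the AM–GM inequality and $\mathbb E X_k^s=s!$,
$$
\mathrm{per}(G)\le\mathbb E\Big(\sum_k\gamma_kX_k\Big)^n=n!\sum_{s_1+\dots+s_n=n}\ \prod_k\gamma_k^{s_k}\le n!\sum_{s=0}^n\Big(\sum_{k\ge2}\gamma_k\Big)^s\le(n+1)! .\qquad∎
$$

### C.2 Bounding the Regression Error

Let $e_I(x,a)=|I|\hat f_I(x,a)-\sum_{t\in I}f_t(x,a)$.

**Lemma C.2.** With probability at least $1-\delta$, every block $I\subseteq[T]$ satisfies
$$
\mathbb E_{x\sim\mathcal D}\sum_aq_I(a\mid x)\,e_I(x,a)^2\le2m|I|\,\mathsf E .
$$

**Proof.** Fix $I$ at level $j$. Let $n=|\mathcal T_I|=2^j$, so that $|I|=mn$ and $n+1\le T$. With $\bar f=\frac1n\sum_{s\in\mathcal T_I}f_s$, write
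$$
e_I=|I|(\hat f_I-\bar f)+Z,\qquad Z=m\sum_{s\in\mathcal T_I}f_s-\sum_{t\in I}f_t .
$$

*The oracle error.* Condition on all level assignments. For each block $N$, let $\xi_N$ collect the underlying randomness of the rounds in $\mathcal T_N$. This consists of their contexts and the independent random seeds that generate their actions, losses, thinning and rounding. Include in $\xi_N$ the shuffle and the oracle's randomness for $N$. The sets $\mathcal T_N$ are disjoint, so the $\xi_N$ are independent.

We claim that $p_t$, and the loss distributions in round $t$, are functions of those $\xi_N$ for which $N$ ends before $t$. This follows by induction on time from three facts:

- The policy $p_t$ is determined by the predictors of blocks that end before $t$.
- The loss distributions in round $t$ are determined by $p_1,\dots,p_t$.
- The predictor $\hat f_N$ is determined by $\xi_N$ and the policies and loss distributions in $N$.

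Now also condition on $(\xi_N)_{N\ne I}$. By the claim, the functions $p_t$ and $f_t$ for $t\in I$ are fixed, and hence so are $q_I$ and $\bar f$. The processed samples for $s\in\mathcal T_I$ are independent. In sample $s$, the context has law $\mathcal D$. Given context $x$, action $a$ is played and kept with probability $q_I(a\mid x)$, and its rounded label has mean $f_s(x,a)$. So sample $s$ is a $(q_I,f_s)$-sample.

The average of these laws is the law of a $(q_I,\bar f)$-sample, and $\bar f\in\mathcal F$ by Assumption 2.2. Apply Assumption 2.3 and Lemma C.1. Except with probability $\sqrt{T\delta'}=\delta/(2T)$,
$$
|I|^2\,\mathbb E_x\sum_aq_I(a\mid x)\big(\hat f_I(x,a)-\bar f(x,a)\big)^2\le\frac{|I|^2\,\mathrm{Est}_{\delta'}}n=m|I|\,\mathrm{Est}_{\delta'} .\tag{6}
$$

*The subsampling error.* Remove the conditioning and fix $(x,a)$. All policies in a leaf, and therefore all loss functions in it, are determined before its level assignment is drawn. Thus $Z(x,a)$ is a sum of $n$ martingale differences, one per leaf. Each has a conditional range of length at most $2m$. By Hoeffding's lemma, $Z(x,a)$ is sub-Gaussian with variance proxy $v=m^2n=m|I|$. This implies $\mathbb E\exp(Z(x,a)^2/(4v))\le\sqrt2$. Jensen's inequality gives
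$$
\mathbb E\exp\Big(\frac{\mathbb E_x\max_aZ(x,a)^2}{4v}\Big)\le\mathbb E_x\sum_a\mathbb E\exp\Big(\frac{Z(x,a)^2}{4v}\Big)\le\sqrt2K .
$$
By Markov's inequality, except with probability $\delta/(2T)$,
$$
\mathbb E_x\max_aZ(x,a)^2\le4m|I|\log(3KT/\delta).\tag{7}
$$

Combine (6) and (7), using $\sum_aq_I(a\mid x)\le1$. There are at most $2T/m\le T$ blocks in $[T]$, so a union bound completes the proof. ∎

### C.3 Putting It All Together

Theorem 3.1 is deterministic, so it holds at all contexts simultaneously, with $\theta_t=g_t(x)$. A context whose embeddings span fewer than $d$ dimensions has a smaller bound, and one whose embeddings all vanish has zero regret.

Average the bound over $x\sim\mathcal D$. Since $\sum_{I\subseteq[T]}|I|\le mT$, on the event of Lemma C.2,
$$
\mathrm{Reg}_T\le2000\,m^4\lambda\,dB\log(2T)+\frac{m^3T\,\mathsf E}\lambda+\frac{4mT}\lambda+4 .
$$
We have $4m\le m^3\mathsf E$. The choice of $\lambda$ therefore gives
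$$\mathrm{Reg}_T\le2\sqrt{4000\,m^7\,dBT\,\mathsf E\log(2T)}+4.$$
This is the stated bound, because $m=O(\log T)$. Each block makes one oracle call, and each round supplies a sample to at most one call. ∎

## Appendix D: Proof of Theorem 4.2 (Lower Bound)

Let $\mathcal D$ be uniform on $[M]$, let $\phi(x,a)=\mathbf 1_a$, and set $\Delta=\frac13\sqrt{dM/T}$. For $\pi:[M]\to[d]$, define $f_\pi(x,a)=-\Delta\,\mathbb I\{a=\pi(x)\}$. Losses take values in $\{-1,1\}$. The class of all $f_\pi$ has $d^M$ members, so least squares has the stated guarantee (Lemma E.2).

Draw $\pi$ uniformly and use $f_\pi$ in every round. Fix a context $x$ and the values of $\pi$ at all other contexts. Let $\mathbb P_a$ be the law of the interaction when $\pi(x)=a$. Let $\mathbb P_0$ be its law when all actions have mean zero at $x$.

Let $n_a$ be the expected number of plays of $(x,a)$ under $\mathbb P_0$. Then $\sum_an_a=T/M$, and
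$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=-\tfrac12n_a\log(1-\Delta^2)\le n_a\Delta^2 .$$
Write $\bar p(a)=\frac1T\sum_tp_t(a\mid x)$. By Pinsker's and Jensen's inequalities,
$$
\frac1d\sum_a\mathbb E_a[\bar p(a)]\le\frac1d+\Delta\sqrt{\frac T{2dM}}\le\frac34 .
$$
Averaging over $x$ and $\pi$ gives $\mathbb E[\mathrm{Reg}_T]\ge\Delta T/4=\sqrt{dMT}/12$. ∎

## Appendix E: Helper Results and Proofs of the Corollaries

### E.1 Regression Guarantees

**Lemma E.1.** Suppose that, for every distribution on $\mathcal X\times[K]$, every $f\in\mathcal F$ and every $n\le T$, an algorithm given $n$ i.i.d. samples has squared error at most $C_\delta/n$ with probability $1-\delta$. Then Assumption 2.3 holds with $\mathrm{Est}_\delta=2C_{\delta/2}+32\log(2/\delta)$.

**Proof.** Discard the null samples, run the algorithm, and clip its output to $[-1,1]$. If no sample remains, return zero. Let $\rho$ be the probability of a non-null action.

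If $n\rho\le8\log(2/\delta)$, the weighted error is at most $4\rho\le32\log(2/\delta)/n$. Otherwise, a Chernoff bound shows that at least $n\rho/2$ samples remain with probability $1-\delta/2$. Given their number, they are i.i.d. from the normalized design. Except with a further probability $\delta/2$, the weighted error is then at most $\rho\cdot2C_{\delta/2}/(n\rho)$. ∎

The next lemma collects two standard consequences of Bernstein's inequality and a union bound.

**Lemma E.2.** Consider $n\le T$ i.i.d. samples with regression function $f$, where labels and all functions are $[-1,1]$-valued. Let $\|\cdot\|$ be the $L_2$ norm under the covariate distribution. Each of the following holds with probability $1-\delta$.

- (a) Least squares over a finite class $\mathcal C$ satisfies $\|\hat f-f\|^2=O\big(\min_{f'\in\mathcal C}\|f'-f\|^2+\log(2|\mathcal C|/\delta)/n\big)$.
- (b) If $f\in\mathcal F$ and $\mathcal F$ has a sup-norm $(1/T)$-cover of size $C$, least squares over $\mathcal F$ satisfies $\|\hat f-f\|^2=O(\log(2C/\delta)/n)$.

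We also use the guarantee of the Vovk–Azoury–Warmuth forecaster, in its kernel form.

**Lemma E.3** (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Let $z_1,\dots,z_n$ lie in a Hilbert space, let $|y_i|\le1$, and let $\alpha>0$. The forecaster's online predictions $\hat y_i$ satisfy, for every vector $w$,
$$
\sum_i(\hat y_i-y_i)^2-\sum_i(\langle w,z_i\rangle-y_i)^2\le\alpha\|w\|^2+\log\det\Big(\mathrm{Id}+\alpha^{-1}\sum_iz_iz_i^\top\Big).
$$
The predictions are computable in polynomial time from inner products.

### E.2 Proof of Corollary 4.3

In each part, let $\mathcal F$ consist of all $[-1,1]$-valued functions of the stated form. Assumption 2.2 holds in part 1 because $\psi^\star$ is common to all rounds. It holds in parts 2 and 3 by convexity. It remains to bound $\mathrm{Est}_\delta$ and apply Theorem 4.1.

**Part 1.** Covering the operator-norm ball gives a $(1/T)$-cover of $\mathcal F$ of size $|\Upsilon|(3T)^{dr}$. Lemma E.2(b) gives $\mathrm{Est}_\delta=O(dr\log T+\log(|\Upsilon|/\delta))$.

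**Part 2.** By the Kolmogorov–Tikhomirov entropy bound, the Hölder ball has a sup-norm $\alpha$-cover of log-size $O(\alpha^{-k/s})$. Covering each coordinate and clipping gives a $\sqrt d\,\alpha$-cover of $\mathcal F$. Take $\alpha=T^{-1/(2s+k)}$. Lemma E.2(a) gives $\mathrm{Est}_\delta=O(dT^{k/(2s+k)}+\log(1/\delta))$.

**Part 3.** Let $\varphi$ be the kernel's feature map, and let $C_{\mathcal D}$ be its covariance operator. Use the features $z=\varphi(x)\otimes\phi(x,a)$, with $z=0$ for the null action. Every $f\in\mathcal F$ is linear in $z$ with $\|w\|^2\le d$. Under any design, $\mathbb E[zz^\top]\preceq C_{\mathcal D}\otimes\mathrm{Id}_d$.

Run the forecaster of Lemma E.3 with $\alpha=T^{1/(c+1)}$, clip its $n$ prediction functions, and average them. By convexity of the square and concavity of $\log\det$, the expected squared error is at most
$$
\frac dn\Big(\alpha+\sum_i\log(1+T\sigma_i/\alpha)\Big)=\frac dn\cdot O\big(\alpha+(T/\alpha)^{1/c}\big)=O\Big(\frac{dT^{1/(c+1)}}n\Big).
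$$
To obtain high probability, train this estimator on $\lceil\log_2(2/\delta)\rceil$ equal disjoint parts of half the sample. By Markov's inequality, with probability $1-\delta/2$ at least one copy has error at most twice its expectation. Select a copy by least squares on the other half and apply Lemma E.2(a). This gives $\mathrm{Est}_\delta=O(dT^{1/(c+1)}\log(2/\delta))$. If $n$ is too small to split, this bound is trivial.

For optimality, use the construction of Appendix D with $d=2$ and $M=\lfloor T^{1/(c+1)}\rfloor$. Take the kernel $M^{1-c}\,\mathbb I\{x=x'\}$. It has $M$ nonzero eigenvalues, all equal to $M^{-c}$, so $\sigma_i\le i^{-c}$. Each function $f_\pi(\cdot,a)$ has squared norm at most $M^c\Delta^2\le1$. The regret is therefore $\Omega(\sqrt{MT})=\Omega(T^{\frac12+\frac1{2(c+1)}})$. ∎

### E.3 Proof of Corollary 4.4

Lemma C.2 does not use Assumption 2.1. Apply Theorem 3.1 to the linear losses $\langle\phi(x,a),g_t(x)\rangle$. This changes each coordinate of $e_I$ by at most $\varepsilon|I|$. Since $\sum_{I\subseteq[T]}|I|^2\le2T^2$, the sum of squared errors, averaged over contexts, is at most $4m^2T\,\mathsf E+4\varepsilon^2T^2$. Returning from the linear losses to $f_t$ adds at most $2\varepsilon T$ to the regret. The calculation in Appendix C.3 now applies, up to constants, with $\mathsf E+\varepsilon^2T$ in place of $\mathsf E$. ∎
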